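\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}

\title{Minimum-time Paths of Bounded Curvature Across Polygonal Terrain of Bounded Contrast: A Fully Polynomial Approximation Scheme with Curvature Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle must travel in minimum time between two configurations in a plane divided into polygonal regions, each with its own speed and minimum turning radius. Necessary conditions for this problem are known, among them a refraction law, but they do not identify a globally optimal path. We give an algorithm that returns a path of arcs and segments which joins the two configurations exactly, exceeds each curvature bound by a factor of at most $1+\eps$, and takes at most $1+\eps$ times the minimum time. Its running time is polynomial in the input length, in $1/\eps$, and in the two contrasts of the terrain: the ratios of the largest to the smallest speed and turning radius. Impassable obstacles are excluded. Nothing is assumed about the shape of the polygons or about how optimal paths meet their boundaries. For most values of a common scale factor in the radii, the curvature bounds can be met exactly. Meeting them exactly on every input, even with an exponentially large error in time, would solve the sum-of-square-roots problem. Polynomial dependence on the contrasts cannot be improved to polylogarithmic dependence on both unless $\mathrm P=\mathrm{NP}$.
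\end{abstract}

\section{Introduction}

\subsection{Background}

Dubins \cite{Dubins} proved that a shortest planar path of bounded curvature, with prescribed end points and end directions, has at most three pieces. Each piece is a circular arc, denoted by $\mathcal C$, or a segment, denoted by $\mathcal L$. Planning on uniform terrain therefore amounts to comparing a few candidates.

Sanfelice, Yong and Frazzoli \cite{SYF}, continuing \cite{SF}, studied terrain on which the speed and the turning radius change from region to region. They used a hybrid maximum principle to derive necessary conditions, including an extension of Snell's law. Their analysis concerns paths that cross boundaries finitely often, do not slide along them, and do not cross at corners. To compute paths they used a local solver, and they observed that its success with several crossings depends on the initial guess. This leaves the question of whether a path close to the global optimum can be found efficiently.

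Two neighboring problems are well understood. Without the curvature bound, one has the weighted region problem of Mitchell and Papadimitriou \cite{MP}, which admits polynomial approximation schemes \cite{MP,AMS,CNVW}. With one speed, one radius and polygonal obstacles, finding a shortest path is NP-hard \cite{RW}. For that problem, Jacobs and Canny \cite{JC} and Agarwal and Wang \cite{AW} approximate the shortest path among those that survive a perturbation of their contacts. Backer and Kirkpatrick \cite{BK} remove this robustness assumption, in time polynomial in a bound on the path length. None of these algorithms combines a curvature bound with varying speed, or lets the bound depend on position. Grid methods for curvature-dependent costs \cite{Mirebeau,Chen} do allow position-dependent data, but we know of no polynomial guarantee for them on discontinuous terrain.

\subsection{Contributions}

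We give an approximation scheme for the problem of \cite{SYF} when the regions cover the plane (Theorem~\ref{thm:main}). It allows a relative error $\eps$ in both time and curvature. It runs in time polynomial in the input length, $1/\eps$ and the contrasts. The regions may be exponentially thin, and optimal paths may slide along edges, touch them, or pass through vertices. The boundaries and the end configurations are not perturbed. To our knowledge, this is the first polynomial guarantee for the problem, even when only the speed varies. The degree of the polynomial is very large, so the result concerns complexity and is not a practical planner.

The difficulty lies at nearly tangential contacts with a boundary. There, a lateral error $\delta$ can change the time spent in a region, and hence the available turning, by about $\sqrt\delta$. Recovering this turning with curvature slack $\eps$ creates a lateral error of about $\delta/\eps$. A direct rounding argument thus loses a factor at every contact. We avoid this loss by rearranging the path before rounding it. At a suitable local scale, the terrain near a tangential contact consists of almost parallel layers. Pieces of the path can be translated along the layers, and all of its small oscillations about one boundary can be collected into a single straight slide.

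Three other ingredients are borrowed. These are joining sampled configurations by Dubins paths \cite{JC}, spending slack in the control bound to track a path \cite{DXCR}, and refining the samples geometrically near vertices \cite{AMS}.

Section~\ref{sec:problem} states the problem, the main theorem and the algorithm. Section~\ref{sec:paths} proves the theorem and obtains exactly admissible paths for most scalings of the radii. Section~\ref{sec:limits} gives reductions that account for the curvature slack and for the dependence on the contrasts.

\subsection{Notation}

A \emph{configuration} is a point of the plane together with a heading. Its \emph{frame} has its origin at the point and its $x$-axis along the heading. In this frame another configuration has coordinates $(x,z,\varphi)$, where $z$ is the lateral offset and $\varphi\in[-\pi,\pi]$ is the relative heading. A \emph{path} is a curve parametrized by arc length whose heading is Lipschitz. Its curvature is denoted by $\kappa$. The Lebesgue measure of a set $E$ is denoted by $|E|$. Constants implied by $O(\cdot)$ are absolute.

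\section{Problem Statement and Solution Approach}
\label{sec:problem}

The plane is covered by polygonal regions $\mathcal P_1,\dots,\mathcal P_N$ with disjoint interiors. Each is the closure of its interior, has finitely many edges, and may be unbounded. Inside $\mathcal P_q$ the particle obeys
\[
\dot x=v_q\sin\theta,\qquad \dot y=v_q\cos\theta,\qquad |\dot\theta|\le v_q/r_q ,
\]
with $v_q,r_q>0$. Put
\[
w(p)=\min\{1/v_q:p\in\mathcal P_q\},\qquad k(p)=\max\{1/r_q:p\in\mathcal P_q\}.
\]
The travel time of a path $\gamma$ is $\int w(\gamma(s))\,ds$, so that sliding along an edge takes place at the larger adjacent speed. The path is \emph{$\eps$-admissible} if $|\kappa(s)|\le(1+\eps)k(\gamma(s))$ almost everywhere, and \emph{admissible} if this holds with $\eps=0$. The value of $k$ on edges is immaterial, since $\kappa=0$ at almost every time spent on a line. The \emph{contrasts} are
\[
W=\frac{\max v_q}{\min v_q},\qquad K=\frac{\max r_q}{\min r_q}.
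\]

\begin{problem}\label{prob}
The regions, speeds, radii and two distinct configurations $\chi^i,\chi^f$ are given by rational data of total length $B$ bits, with headings given by direction vectors. Find a path from $\chi^i$ to $\chi^f$ whose travel time is close to the infimum $T^*$ over all admissible paths.
\end{problem}

\begin{theorem}[approximation scheme]\label{thm:main}
There is a deterministic algorithm which, given an instance of Problem~\ref{prob} and $\eps\in(0,1]$, returns an $\eps$-admissible concatenation of circular arcs and segments from $\chi^i$ to $\chi^f$ with travel time at most $(1+\eps)T^*$. It uses a number of bit operations polynomial in $B$, $W$, $K$ and $1/\eps$.
\end{theorem}

We use two published results.
\begin{itemize}
\item[(F1)] Between any two configurations, a shortest path with $|\kappa|\le1/r$ is found among a bounded number of explicit paths of types $\mathcal{CLC}$ and $\mathcal{CCC}$, in which pieces may vanish \cite{Dubins}. We call these the \emph{Dubins candidates} of radius $r$. The shortest exceeds the distance between its end points by at most $20r$.
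\item[(F2)] In a polygonal subdivision of a square with $n$ vertices and weights in $[1,W]$, any two points are joined by a polygonal path whose weighted length is within a factor $1+\eps$ of the minimum and whose number of links is bounded by a polynomial in $n$, $W$ and $1/\eps$ alone \cite{CNVW}.
\end{itemize}

We may assume that $\eps$ is a power of two. Choose units so that $\max v_q=\max r_q=1$. Then $1\le w\le W$ and $1\le k\le K$. In particular, \emph{curvature $1$ is allowed everywhere}.

Extend every edge to a line. Through each end point, add the lines parallel and perpendicular to its heading. From now on, \emph{line}, \emph{vertex} and \emph{face} refer to this arrangement of $m$ lines. Both $w$ and $k$ are constant on each open face and each open edge. Let $M$ be the least power of two with
\[
M\ge C_0\max\{m,W,K,1/\eps\},
\]
where $C_0$ is a sufficiently large absolute constant. Implied constants will not depend on $C_0$, so relative errors $O(1/M)$ are acceptable.

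\begin{lemma}[reduction to bounded distance]\label{lem:bounded}
There is an absolute integer $c_0$ such that it suffices to treat end points at distance at most $2M^{c_0+2}$.
\end{lemma}

\begin{proof}
Apply (F2) in a sufficiently large square. It gives a polygonal path between the end points with at most $M^{c_0}$ links and time at most $(1+1/M)T^*$. Suppose that the distance $D_0$ between the end points exceeds $2M^{c_0+2}$. Choose a power of two $r>1$ with $r\le D_0M^{-c_0-2}<2r$. At each corner and at both ends, change the heading by inserting a closed Dubins path of radius $r$. This adds time $O(WM^{c_0}r)=O(D_0/M)=O(T^*/M)$.

Replacing all radii by $r$ therefore increases $T^*$ by a factor $1+O(1/M)$, and it only tightens the constraints. Now take $r$ as the unit of length.
\end{proof}

After this reduction, (F1) shows that a path of time at most $2T^*$ has length at most $M^{c_0+3}$. All paths constructed in Section~\ref{sec:paths} will lie in the disk $\mathcal D$ of radius $M^{c_0+4}$ about the initial point.

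A \emph{flag} is a configuration located at a vertex and heading along a line through that vertex. Both $\chi^i$ and $\chi^f$ are flags. If $\chi$ has coordinates $(x,z,\varphi)$ in the frame of a flag $f$, put
\[
\rho_f(\chi)=\max\{|x|,|z|^{1/2},|\varphi|\},\qquad \rho=\min_f\rho_f .
\]
For a line $\ell$, let $d_\ell(\chi)$ be the larger of two numbers: the square root of the distance from $\chi$ to $\ell$, and the angle in $[0,\pi/2]$ between the heading and $\ell$. Put $d=\min_\ell d_\ell$. Thus $d$ is small at nearly tangential contacts, and $\rho$ is small when such a contact occurs near a vertex.

Choose a power of two $h_0\le M^{-2}$ such that $Mh_0$ is a lower bound for all nonzero distances between two vertices, all nonzero distances between a vertex and a line, and all nonzero angles between lines. Since the data are rational, we can take $\log(1/h_0)=O(B+\log M)$. The \emph{local scale} at $\chi$ is
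\[
h(\chi)=\min\{1/8,\ \max\{h_0,\rho(\chi)\}\}.
\]

Put $\eta=M^{-125}$. The algorithm uses the following configurations as \emph{nodes}.
\begin{itemize}
\item[1)] For each flag, let $p$ be its position and $e$ a rational direction vector with $1\le|e|\le2$. For each power of two $h\in[h_0,1/8]$ and all integers $|i|,|j|,|l|\le4/\eta$, take the position $p+i\eta h\,e+j\eta h^2e^\perp$ with the direction $e+l\eta h\,e^\perp$.
\item[2)] Take all positions in $\eta\mathbb Z^2$ within distance $1$ of $\mathcal D$, with all nonzero integer direction vectors whose entries have absolute value at most $1/\eta$.
\item[3)] Project each of these positions orthogonally onto each line, and take both headings along that line.
\end{itemize}
For each ordered pair of distinct nodes and each $q$, the algorithm forms the Dubins candidates of radius $r_q/(1+\eps)$. Those that are $\eps$-admissible become edges of a directed graph, weighted by travel time. The algorithm returns a shortest route from $\chi^i$ to $\chi^f$ in this graph, with weights computed to relative accuracy $1/M$.

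\section{Properties of Near-optimal Paths}
\label{sec:paths}

Fix an admissible path $\gamma$ from $\chi^i$ to $\chi^f$ with time at most $(1+1/M)T^*$. We transform it into a route in the graph. Put
\[
b=M^{-6},\qquad a=M^{-11},\qquad \sigma=M^{-40},\qquad \Delta=M^{-44}.
\]

Three elementary facts are used repeatedly. First, on the graph of a function $z(x)$ with slope $O(1/M)$,
\begin{equation}\label{eq:graph}
|\kappa|\le|z''|\le(1+O(1/M))|\kappa|,\qquad ds=(1+O(1/M))\,dx .
\end{equation}
Second, suppose that heights differing by at most $H$, and slopes of size at most $S$, are prescribed at the ends of an interval of length $t$. The cubic with these data satisfies
\begin{equation}\label{eq:cubic}
|z''|\le 6H/t^2+6S/t .
\end{equation}
Third, along a path with $|\kappa|\le M$, the functions $\rho_f$, $d_\ell$, $\rho$, $d$ and $h$ are $M$-Lipschitz. Indeed, $|dz/ds|\le|\varphi|$, so each of $x^2$, $|z|$ and $\varphi^2$ has derivative of size at most $2M\rho_f$. The same argument applies to $d_\ell$. Every path below has $|\kappa|\le M$.

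\subsection{Local structure of the terrain}

The first lemma says that, at the local scale, either the path avoids tangential contacts or the terrain is layered.

\begin{lemma}[windows]\label{lem:windows}
The path $\gamma$ can be divided into finitely many subpaths, called windows. A window starting at $\chi$ has length $\lambda\in[\Delta h/3,\Delta h]$, where $h=h(\chi)$, and satisfies one of the following.
\begin{itemize}
\item[a)] $d\ge\lambda$ throughout the window.
\item[b)] There are Cartesian coordinates $(x,z)$ and a number $\lambda_0=(1+O(1/M))\lambda$ such that, in the variables $\xi=x/\lambda_0$ and $\zeta=z/\lambda_0^2$, the window is a graph over $[0,1]$ with
\[
|\zeta|\le10M^2,\qquad|\zeta'|\le4M,\qquad|\zeta''|\le M .
\]
Each line meeting the box $R=[-1,2]\times[-M^3,M^3]$ is either flat or steep. The flat lines are graphs $\zeta=g_j(\xi)$ with $|g_j'|\le\sigma$, and no two of them meet in $R$. The steep lines make an angle of at least $M^2\lambda$ with the $x$-axis before rescaling, and they miss the part of $R$ where $\sigma<\xi<1-\sigma$.
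\end{itemize}
\end{lemma}

\begin{proof}
Call a parameter value a \emph{cut} if, for some flag $f$, we have $\rho_f\le2h_0$ and the abscissa in the frame of $f$ is zero. Both ends of $\gamma$ are cuts. Distinct cuts are more than $h_0/M$ apart. Otherwise their flags would differ by $O(h_0)$ in position and heading, and would coincide by the choice of $h_0$. Between the two cuts we would then have $|\varphi|\le3h_0$, so the abscissa would increase strictly, a contradiction.

Between consecutive cuts, proceed as follows. If the remaining length exceeds $\Delta h$, with $h$ evaluated at the current configuration, split off a window of length $\Delta h/2$. Otherwise take the remainder as the last window. Over one window $h$ changes by a factor $1+O(M\Delta)$, and $h\le2h_0$ at a cut. Hence all lengths lie in the stated range.

Consider a window starting at $\chi$. If $d(\chi)\ge2M\lambda$, then a) holds by the Lipschitz bound. Otherwise choose $\ell$ with $d_\ell(\chi)<2M\lambda$. Take $\ell$ as the $x$-axis, directed along the motion, with $x=0$ at $\chi$. We have $d_\ell\le3M\lambda$ throughout the window. This gives the bounds on $\zeta$, with $\lambda_0$ the horizontal extent of the window. Note that $\zeta''=z''$.

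Suppose that $\rho(\chi)\ge h_0$, so that $\rho(\chi)\ge h$. If another line crosses $\ell$ at abscissa $X$, the forward flag on $\ell$ at that vertex gives $\max\{|X|,d_\ell(\chi)\}\ge h$. Thus $|X|\ge h$. A line meeting $R$ is therefore parallel to $\ell$ or has rescaled slope at most
\[
M^3\lambda_0/(h-2\lambda_0)\le2M^3\Delta\le\sigma .
\]
If two such lines met in $R$, a forward flag at their intersection would satisfy $\rho_f(\chi)=O(M^2\lambda)<h$, which is impossible. So b) holds with no steep lines.

Suppose instead that $\rho_f(\chi)<h_0$ for a flag $f$ at a vertex $p$. Then $h=h_0$, and $\rho_f\le2h_0$ on the window. By the choice of $h_0$, the line $\ell$ is the line of $f$, and every other line meeting $R$ passes through $p$ at an angle of at least $Mh_0$ to $\ell$. Such a line meets $R$ only within horizontal distance $M^3\lambda_0^2/(Mh_0)\le\sigma\lambda_0$ of $p$. The window has no cut in its interior, so the abscissa of $p$ is not in $(0,\lambda_0)$. All these lines are steep, and b) holds.
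\end{proof}

\subsection{Rearrangement at the boundaries}

The next lemma is the main step. It removes the need to follow the path closely during its tangential contacts, however many there are. In a window of length $\lambda$, a \emph{slide} is a straight piece of path lying on a line that has no vertex within distance $a\lambda$ of the piece.

\begin{lemma}[rearrangement]\label{lem:rearrange}
Each window can be replaced by a path $\gamma_1$ with the same end configurations and $|\kappa|\le2K$. Its length is $(1+O(1/M))\lambda$, its travel time is at most $1+O(1/M)$ times that of the window, and the following hold.
\begin{itemize}
\item[a)] $|\kappa|\le(1+O(1/M))k$ outside a set $E$ with $|E|=O(M^{-16}\lambda)$.
\item[b)] $|\kappa|\le1$ almost everywhere on the set where $d<a\lambda/2$.
\item[c)] The set where $d<a\lambda/2$ is covered by at most $M$ slides, which do not contain the ends of $\gamma_1$, and a set of measure $O(M^{-4}\lambda)$.
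\end{itemize}
\end{lemma}

\begin{proof}
In case a) of Lemma~\ref{lem:windows} we keep the window. Assume case b). For each flat line put $c_j=g_j(0)$, so that $|g_j-c_j|\le\sigma$ on $[0,1]$. Define the closed set
\[
G_j=\{\xi\in[0,1]:\ |\zeta(\xi)-c_j|\le a^2,\ |\zeta'(\xi)|\le a\}.
\]

\emph{Step 1: grouping the contacts.} Fill every gap of length at most $b$ between points of $G_j$. This produces at most $1/b+1$ closed intervals, possibly single points, which we call $j$-intervals.

Start with $t=0$ and with all these intervals unused. Let $t'$ be the least point $\ge t$ that belongs, for some $j$, both to $G_j$ and to an unused $j$-interval. Choose one such interval, and let $t''$ be its right end. Call $[t',t'']$ a \emph{cluster of type $j$}, mark the interval as used, and repeat with $t=t''$. Stop when there is no such $t'$.

There are at most $2M/b$ clusters, and their interiors are disjoint. Call the rest of $[0,1]$ \emph{kept}. No kept point belongs to any $G_j$, because at each stage all used intervals end at or before $t$. A cluster of type $j$ has both ends in $G_j$, and each of its points is within $b$ of $G_j$. On such a cluster,
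\begin{equation}\label{eq:cluster}
|\zeta-c_j|\le a^2+ab+Mb^2/2\le Mb^2 .
\end{equation}

Let $S_j$ be the total length of the clusters of type $j$. Among their points with $\sigma<\xi<1-\sigma$, choose one where $w$ is least. Move vertically from that point toward the line $g_j$, and let $g_{j^*}$ be the first flat line met, possibly at the point itself. If there is no point to choose, put $j^*=j$. The function $w$ is constant on $g_{j^*}$ for $\sigma<\xi<1-\sigma$. Its value there is at most the chosen least value, since the line contains the chosen point or bounds its face. By \eqref{eq:cluster}, $|c_{j^*}-c_j|\le2Mb^2$.

\emph{Step 2: collecting the clusters.} Write states as pairs $(\zeta,\zeta')$. Delete each cluster of type $j$, and put in its place two cubics, each of horizontal length $10a$. The first joins the entry state of the cluster to $(c_j,0)$. The second joins $(c_j,0)$ to its exit state.

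For each type $j$ that occurs, insert three more pieces between the two cubics of just one of its clusters:
\begin{itemize}
\item a cubic of horizontal length $Mb$ from $(c_j,0)$ to $(c_{j^*},0)$;
\item a horizontal piece of length $S_j$;
\item a cubic of horizontal length $Mb$ back to $(c_j,0)$.
\end{itemize}
By \eqref{eq:cubic}, all the cubics have second derivative of size at most $2/3$. Translate the kept parts horizontally so that the pieces fit together. The result is a $C^1$ function $\hat\zeta$ on an interval $[0,\Lambda]$, with the original end states. The horizontal pieces restore exactly the deleted length, so
\begin{equation}\label{eq:excess}
0\le\Lambda-1\le20a\cdot2M/b+2M^2b=O(M^{-4}).
\end{equation}
The cubics have total horizontal length $\Lambda-1$.

\emph{Step 3: restoring the end point.} Let
\[
\psi(\xi)=\xi+(\Lambda-1)(3\xi^2-2\xi^3).
\]
Then $1\le\psi'\le1+O(M^{-4})$, $\psi''=O(M^{-4})$ and $\psi'(0)=\psi'(1)=1$. The function $\hat\zeta\circ\psi$ is defined on $[0,1]$ and has the original end states. Since $\hat\zeta'=O(M)$,
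\begin{equation}\label{eq:stretch}
|(\hat\zeta\circ\psi)''|\le(1+O(M^{-4}))\,|\hat\zeta''\circ\psi|+O(M^{-3}).
\end{equation}

Finally, move each horizontal piece onto its line. To do so, add $g_{j^*}-c_{j^*}$ times a cutoff function that equals $1$ on the piece and falls to $0$, with zero end slopes, across the two adjacent cubics. This changes the second derivative by $O(\sigma/(Mb)^2)=O(M^{-30})$. Let $\gamma_1$ be the resulting graph. The moved pieces lie over $[9a,1-9a]$, so they are slides. On them and on the cubics, $|\kappa|\le1$.

\emph{Step 4: verification.} A kept point retains its height, and the size of its slope does not decrease. For each $j$ it therefore satisfies $|\zeta-g_j|\ge a^2-\sigma$ or $|\zeta'-g_j'|\ge a-\sigma$. Lines missing $R$ are at distance at least $\lambda^2$ from $\gamma_1$. Steep lines make an angle of at least $\lambda$ with it. Hence $d\ge a\lambda/2$ on the kept parts. Together with \eqref{eq:excess}, this proves b) and c).

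We next bound the measure of the kept points with $|\zeta-c_j|\le\sigma$ for some $j$. Divide the original interval $[0,1]$ into $O(M/a)$ intervals of length at most $a/(2M)$. Suppose that one of them contains such a point for a given $j$. This point is not in $G_j$, so $|\zeta'|>a$ there, and $|\zeta'|\ge a/2$ on the whole interval. The interval contributes measure at most $4\sigma/a$ for this $j$. The total is $O(M^2\sigma/a^2)=O(M^{-16})$.

Let $E$ consist of the new positions of these points, together with the kept points whose old or new abscissa is outside $(\sigma,1-\sigma)$. For any other kept point, the horizontal segment between its old and new positions meets no line. The two positions thus have the same $w$ and $k$. Now \eqref{eq:graph} and \eqref{eq:stretch} give a), as well as $|\kappa|\le2K$ on all of $\gamma_1$.

Up to a factor $1+O(1/M)$, the kept parts outside $E$ take no more time than before. Up to the same factor and an additive term $O(W\sigma\lambda)$, the slides take no more time than the clusters did. Everything else has length $O(M^{-4}\lambda)$ and takes time $O(M^{-3}\lambda)$. The original window takes time at least $\lambda$, so the time bound follows.
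\end{proof}

\subsection{A finite family of paths}

Say that a configuration is \emph{$\mu$-close} to $\chi$ if its coordinates in the frame of $\chi$ satisfy $|x|,|\varphi|\le\mu/M^2$ and $|z|\le\mu^2/M^2$.

\begin{lemma}[moving the ends of a short path]\label{lem:join}
Let a path have length in $[\mu/2,\mu]$, where $\mu\le M^{-2}$, and curvature at most $\kappa_0\in[1,M]$. Two configurations that are $\mu$-close to its respective ends are joined by a path with curvature at most $(1+O(1/M))\kappa_0$ and length at most $1+O(1/M)$ times the original length.
\end{lemma}

\begin{proof}
In its initial frame the path is a graph $z(x)$ over an interval $[0,L]$, with $z'=O(M\mu)$. The new ends differ from the old ones by $O(\mu/M^2)$ in abscissa and slope, and by $O(\mu^2/M)$ in height. Compose $z$ with the affine map from the new interval onto $[0,L]$, which has derivative $1+O(M^{-2})$. The remaining errors at the ends are $O(\mu^2/M)$ in height and $O(\mu/M)$ in slope. By \eqref{eq:cubic}, adding a cubic with second derivative $O(1/M)$ removes them. Apply \eqref{eq:graph}.
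\end{proof}

\begin{proposition}[sufficiency of the graph]\label{prop:graph}
The graph of Section~\ref{sec:problem} contains a route from $\chi^i$ to $\chi^f$ with travel time at most $(1+O(1/M))T^*$.
\end{proposition}

\begin{proof}
Consider one window, with length $\lambda$ and local scale $h$, and its replacement $\gamma_1$. Put
\[
\alpha=a\lambda/2,\qquad \mu=M^{-17}\lambda,\qquad D=M^{-28}\lambda^2 .
\]
Divide $\gamma_1$ into \emph{blocks} of length between $M^{-14}\lambda/2$ and $M^{-14}\lambda$. A block is \emph{grazing} if $d<\alpha$ throughout it. Such a block has $|\kappa|\le1$. Every other block is \emph{transversal}. By the Lipschitz bound, $d\ge\alpha/2$ throughout a transversal block, so it meets no slide.

\emph{Step 1: easing the turns near crossings.} Write a transversal block in its initial frame as a graph $z(x)$ over $[0,L]$. Suppose that it comes within distance $D$ of a line. Since $\sqrt D<\alpha/2$, its angle with that line is at least $\alpha/2$ there, and at least $\alpha/4$ on the whole block. The abscissae at which it is within $D$ of that line thus form an interval of length $O(D/\alpha)=O(\mu)$.

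Let $Z\subset[0,L]$ be the closed $2\mu$-neighborhood of these intervals and of $\{0,L\}$. Regarding $E$ as a set of abscissae, we have $|Z\cup E|=O(M^{-16}\lambda)$. Let $u=z''\mathbf 1_{Z\cup E}$, and let $\Pi u$ be its orthogonal projection in $L^2(0,L)$ onto the affine functions. Define $\tilde z$ to have the initial data of $z$ and
\[
\tilde z''=z''-u+\Pi u .
\]
Since $u-\Pi u$ is orthogonal to $1$ and $x$, the functions $\tilde z$ and $z$ also have the same final data. Moreover $\|u\|_1=O(M^{-15}\lambda)$, so
\begin{equation}\label{eq:ease}
\|\Pi u\|_\infty=O(\|u\|_1/L)=O(1/M),\qquad
\|\tilde z-z\|_\infty=O(L\|u\|_1)=O(D/M).
\end{equation}
Replace the block by the graph of $\tilde z$. Grazing blocks are not changed.

Now divide every block into \emph{steps} of length between $\mu/2$ and $\mu$. A step is \emph{interior} if it belongs to a transversal block and contains a point with abscissa $x_0\notin Z$. In that case the graph of $z$ over $[x_0-2\mu,x_0+2\mu]$ lies in one face $\Phi$, at distance more than $D$ from every line. By Lemma~\ref{lem:rearrange}.a) and \eqref{eq:ease}, the step has curvature at most $(1+O(1/M))k(\Phi)$. Every other step lies in a grazing block or over $Z$, and has curvature at most $1$.

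\emph{Step 2: moving to the nodes.} If $h<1/8$, then $\rho\le h$ at the start of the window, and hence $\rho\le2h$ at all ends of steps. We use the nodes of kind 1), with $h$ rounded up to a power of two. If $h=1/8$, we use those of kind 2). In either case, each end of a step has a node whose coordinates in the frame of that end are
\[
\bigl(O(\eta h),\,O(\eta h^2),\,O(\eta h)\bigr).
\]
For kind 1), this uses the fact that the frame is rotated by only $O(h)$ from the frame of the flag. For an end lying on a slide, replace the node by its projection of kind 3), which obeys the same bounds. The configurations $\chi^i$ and $\chi^f$ are nodes already, and we do not move them.

Since $\mu\ge M^{-61}h/3$, these nodes are $\mu$-close to the ends. The scales of adjacent windows differ by a factor of at most $2$, so one node serves both windows at their common end.

Replace each step by a shortest Dubins candidate between its two nodes. Use curvature $(1+\eps)k(\Phi)$ for an interior step and curvature $1+\eps$ otherwise. By Lemma~\ref{lem:join} and (F1), the replacement is at most $1+O(1/M)$ times as long as the step.

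\emph{Step 3: admissibility.} Curvature $1+\eps$ is allowed everywhere, so only interior steps need to be checked. The replacement of such a step has length $O(\mu)$ and curvature at most $M$. It is therefore a graph in the coordinates of the block, over a subinterval of $[x_0-2\mu,x_0+2\mu]$. At its initial point it differs from $\tilde z$ by $O(\mu^2)$ in height and $O(\mu)$ in slope. Consequently it stays within $O(M\mu^2)$ of $\tilde z$. By \eqref{eq:ease}, its vertical distance from $z$ is
\[
O(M\mu^2+D/M)<D .
\]
It therefore lies in $\Phi$ and is $\eps$-admissible. Every replacement is thus an edge of the graph.

\emph{Step 4: travel time.} The replacement of an interior step lies in the same face as the corresponding part of $\gamma_1$. The replacement of a step contained in a slide is a segment of the same edge of the arrangement. In both cases the time grows by a factor of at most $1+O(1/M)$.

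The remaining steps of a transversal block lie over $Z$ and make up a fraction $O(M^{-2})$ of the block. By Lemma~\ref{lem:rearrange}.c), the remaining steps of the grazing blocks have total length $O(M^{-4}\lambda+M\mu)$. The replacements of all remaining steps thus take time $O(WM^{-2}\lambda)=O(\lambda/M)$. Summing over the windows and using Lemma~\ref{lem:rearrange} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $C_0$, Lemma~\ref{lem:bounded} and Proposition~\ref{prop:graph} give the bound on the travel time. The output is $\eps$-admissible by construction.

There are $O(m^2)$ flags and $O(B+\log M)$ scales. Hence there are $BM^{O(1)}$ nodes, each with rational data of polynomial length. A Dubins candidate and its intersections with a line are described by algebraic numbers of bounded degree and polynomial bit length. In polynomial time we can split the candidate at the lines, locate each part, and decide $\eps$-admissibility exactly. Its time is a sum of $O(m)$ weighted lengths of arcs and segments, which can be computed to relative accuracy $1/M$ in polynomial time. Dijkstra's algorithm then finds the route.
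\end{proof}

The slack can be moved from the output to the benchmark. Let $T^*(t)$ be the optimal time when all radii are multiplied by $t$. Applied to the radii $(1+\eps)r_q$, Theorem~\ref{thm:main} returns an \emph{admissible} path for the original radii, with time at most $(1+\eps)T^*(1+\eps)$. For most scalings this is close to the true optimum.

\begin{corollary}[exact curvature bounds for most scalings]\label{cor:most}
For each instance of Problem~\ref{prob} and $\eps,\delta\in(0,1)$, there is a finite union $I$ of intervals, of total length at most $\delta$, with the following property. For rational $t\in[1,2]\setminus I$, a path that is admissible for the radii $tr_q$ and has time at most $(1+\eps)T^*(t)$ can be computed in time polynomial in $B$, $W$, $K$, $1/\eps$, $1/\delta$ and the bit length of $t$. The algorithm does not need to know $I$, and its output is admissible for $t\in I$ as well.
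\end{corollary}

\begin{proof}
Choose a power of two $\eps'$ within a factor $2$ of $\eps\delta/(CB)$, where $C$ is a large constant. Apply Theorem~\ref{thm:main} with accuracy $\eps'$ to the radii $(1+\eps')tr_q$. The output is admissible for the radii $tr_q$, and its time is at most $(1+\eps')T^*((1+\eps')t)$.

On $[1,4]$, the function $T^*(t)$ is nondecreasing and lies between $2^{-O(B)}$ and $2^{O(B)}$. The lower bound holds because the end configurations differ, and the upper bound follows from (F1). Put $t_i=(1+\eps')^i$ for $i\ge0$. Only $O(B/\eps)$ indices with $t_i\le2$ can satisfy $T^*(t_{i+2})>(1+\eps/3)T^*(t_i)$. Let $I$ be the union of the corresponding intervals $[t_i,t_{i+1}]$. Its length is $O(\eps'B/\eps)\le\delta$. Outside $I$, the output takes time at most $(1+\eps')(1+\eps/3)T^*(t)\le(1+\eps)T^*(t)$.
\end{proof}

\section{Limits of Approximation}
\label{sec:limits}

\subsection{Exact curvature bounds}

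The sum-of-square-roots problem asks whether $\sum_{i=1}^n\sqrt{a_i}\ge A$, for positive integers given in binary. Whether it can be solved in polynomial time is a long-standing open question \cite{ABKM,Elder}. A version of Theorem~\ref{thm:main} without curvature slack would answer it.

\begin{proposition}[the role of the slack]\label{prop:sqrt}
The sum-of-square-roots problem reduces in polynomial time to computing a number in $[T^*,2^NT^*]$. This holds even when the $N$ regions are parallel layers, all speeds are equal, and $K\le1+2^{-N}$.
\end{proposition}

\begin{proof}
Put $N=n+1$, $\delta=2^{-N-2}$ and $a_{n+1}=1$. Choose rationals $0=p_0<p_1<\dots<p_{n+1}\le\delta$ and $s_i>0$ such that $1-p_i^2=a_is_i^2$ for $i\ge1$. They are found in polynomial time by bisection in the parametrization
\[
p_i=\frac{1-a_it^2}{1+a_it^2},\qquad s_i=\frac{2t}{1+a_it^2},
\]
placing $p_i$ in $((i-1)\delta/N,i\delta/N)$. Let $c$ be the largest number satisfying $c\sum_{i\le n}1/s_i\le\delta$ and $c\sum_{i\le n}a_i\le1-s_{n+1}$. It is positive and rational. Put $r_0=1$ and $r_i=r_{i-1}+c/s_i$ for $1\le i\le n$.

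Let $y_i=\sum_{l<i}r_l(p_{l+1}-p_l)$. The horizontal lines at heights $y_1,\dots,y_n$ bound $N$ layers. Give them speed $1$ and radii $r_0,\dots,r_n$, from bottom to top. The particle starts at $(0,0)$ and ends at $(X,Y)$, heading upward at both. Here $Y=y_{n+1}+r_np_{n+1}$, and $X$ is specified below.

Suppose that the heading of an admissible path is never horizontal. Then $p=\sin\theta$ is a function of $y\in[0,Y]$, vanishes at both ends, and satisfies $|dp/dy|\le k(y)$. Hence
\[
p(y)\le\bar p(y):=\min\Bigl\{\int_0^yk,\ \int_y^Yk\Bigr\}.
\]
The horizontal displacement is $\int p(1-p^2)^{-1/2}dy$. The profile $\bar p$ rises through the values $p_i$ to $p_{n+1}$ and then falls to zero. Integrating layer by layer shows that its displacement is
\[
X_{\max}=Q+c\sum_{i=1}^n\sqrt{a_i},\qquad Q=1+r_n(1-2s_{n+1}).
\]
The falling part alone contributes at least $1-s_{n+1}$, so $Q\ge0$. Put $X=Q+cA$.

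If $\sum\sqrt{a_i}\ge A$, some profile $t\bar p$ with $t\in[0,1]$ has displacement $X$. Then $T^*\le Y/\sqrt{1-\delta^2}\le3\delta$, and $2^NT^*<1$. Otherwise every admissible path has a horizontal heading somewhere. Since all radii are at least $1$, this gives $T^*\ge\pi/2$.
\end{proof}

\subsection{Unbounded contrast}

The next reduction stores a partial sum in the position of the particle, in the manner of the path encoding of Canny and Reif \cite{CR}.

\begin{proposition}[the role of the contrasts]
Unless $\mathrm P=\mathrm{NP}$, no algorithm gives the output of Theorem~\ref{thm:main} in time polynomial in $B$ and $1/\eps$ alone.
\end{proposition}

\begin{proof}
We reduce from the NP-complete partition problem: given positive integers $a_1,\dots,a_n$, decide whether $\sum\pm a_i=0$ for some signs. Put $\beta=1/(10n\sum a_i)$ and $\tau=(\beta/(Cn^2))^2$, where $C$ is a large integer.

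For $0\le i\le n$, the \emph{slab} $|x-2i|\le2\tau$ has speed $\sqrt\tau$, and its \emph{core} $|x-2i|\le\tau$ has turning radius $\tau/100$. For $1\le i\le n$, the \emph{wall} $|x-(2i-1)|\le\tau$ has speed $\tau^2$, except in the two \emph{holes} $|y\pm\beta a_i/2|\le2\tau$. All other speeds are $1$, and all other radii are $\tau^{-2}$. The particle travels from $(0,0)$ to $(2n,0)$, heading right at both.

Suppose that a partition exists. Then there are heights with $y_0=y_n=0$ and $y_{i-1}+y_i=\pm\beta a_i$. The polygonal path through the points $(2i,y_i)$ has slopes of size at most $1/(10n)$ and passes through the centers of holes. Change its heading at those points by closed Dubins paths, which fit inside the cores by (F1). This gives $T^*\le2n+1/4$.

Conversely, consider a $1$-admissible path of time at most $2n+1$. Its length is at most $2n+1$. At most $3n\sqrt\tau$ of it lies in the open slabs, and at most $3n\tau^2$ lies in the interior of the slow parts of the walls. Each excursion outside the cores stays within $O(n^2\tau^2)<\tau$ of its chord. An excursion that returns to the same core therefore stays in the open slab.

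An excursion between two different cores has length at least $2-2\tau$. A backward one would force at least $n+2$ such excursions, which is too long. So there are exactly $n$, all forward. The $i$-th must visit a hole, since $3n\tau^2<2\tau$. Its chord has slope $O(n)$, so the heights of its ends add up to $\pm\beta a_i+O(n\tau)$. The rest of the path changes the height by at most $3n\sqrt\tau$ in total. Taking the alternating sum gives $\beta\,|\sum\pm a_i|=O(n^2\sqrt\tau)<\beta$. Hence a partition exists.

With $\eps=1/(8n)$ we have $(1+\eps)(2n+1/4)<2n+3/4$. The travel time of the output therefore decides the instance.
\end{proof}

\section{Conclusion}

On polygonal terrain without obstacles and with polynomially bounded contrasts, the minimum-time problem with position-dependent speed and turning radius can be approximated globally in polynomial time, given a small relative slack in curvature. The proof requires no description of exactly optimal paths. It shows that the tangential contacts of any admissible path can be rearranged into a few slides per window, after which the path can be rounded to a finite graph. Two questions remain open here. One is whether impassable obstacles can be included. The other is whether the slack can be removed when all regions share one turning radius, a case that Proposition~\ref{prop:sqrt} does not cover.

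\end{document}
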